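# The Length of the Noisy Lasso Path for Fixed Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Homotopy algorithms compute the Lasso for all values of the regularization parameter, taking one step per knot of the solution path. The number of knots is nearly linear in practice and exponential in the worst case. Smoothed analysis explains this gap by randomizing the design matrix. That leaves open the standard regression model, in which the design is fixed and only the response is noisy. We answer the question for this model. For every well-conditioned design with $p$ columns and bounded signal energy per column, the expected number of knots is $\Theta(p)$. A nearly linear bound holds on the sparse part of the path under a sparse eigenvalue condition. Without a conditioning assumption, noise does not help: there are designs with unit-norm columns whose path is exponentially long for all but an arbitrarily small fraction of the responses. Between these extremes, the worst-case expected length grows like the square root of the condition number and linearly in the ratio of signal norm to noise level. Both exponents are shown to be exact. The upper bounds rest on two reduced Lasso problems, each of which is insensitive to one component of the noise.

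## I. Introduction

Sparse regression methods are rarely run for a single value of their tuning parameter, so the cost of computing all solutions matters. The main example is the Lasso [1]. Given a design $X\in\mathbb R^{n\times p}$ and a response $y\in\mathbb R^n$, it computes

$$\beta(\lambda)\in\arg\min_{\beta\in\mathbb R^p}\ \tfrac12\|y-X\beta\|_2^2+\lambda\|\beta\|_1,\qquad \lambda>0. \tag{1}$$

The path $\lambda\mapsto\beta(\lambda)$ is piecewise affine, and the homotopy algorithm [2], [3] follows it from one knot to the next. Its running time is therefore governed by the number of knots.

This number has long been observed to be of the order of $\min\{n,p\}$ [3], [4]. Deterministic guarantees are available under strong structural assumptions, such as the positive cone condition [3], or incoherence combined with a very sparse noiseless signal [5]. In general, Mairal and Yu [6] showed that the path can have $(3^p+1)/2$ pieces. The gap between experience and the worst case continues to attract attention [7].

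Smoothed analysis [8] offers one explanation. For $n\ge p$, Li and Singer [9] add independent $\mathcal N(0,\tau^2/n)$ variables to the entries of a design of norm at most one, and obtain $O(n^{1.1}(p/(\delta\tau))^6)$ pieces with probability $1-\delta$. Sharma [10, App. J.3] bounds the expected path length for Gaussian-perturbed full-rank designs by deleting one column at a time and applying Rice's formula. Both arguments need the columns of $X$ to have a density. They do not apply to binary features, subsampled Fourier matrices, or any other given design.

Much of regression theory instead takes $X$ to be fixed and places the noise in $y$. It is plausible that this noise already shortens the path, since the columns of the design in [6] are built from the exact response. On the other hand, it supplies only $n$ random variables instead of $np$. We know of no published result that decides whether the expected path length is linear, or even polynomial, in this model.

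*Contributions.* We show that the answer depends on the conditioning of the design, and we determine the dependence.

- We derive an exact formula for the expected number of knots. It gives a linear bound for well-conditioned designs and a nearly linear bound under a sparse eigenvalue condition (Theorems 1 and 2).
- For every design of full column rank, we bound the expected length in terms of the square root of the condition number (Theorem 2).
- We construct designs that attain this square root and the linear dependence on the signal norm simultaneously. They also give exponentially long paths for pure noise (Theorem 3).

Our method comes from the analysis of noisy subspace clustering by Tschannen and Bölcskei [11]. They control a greedy algorithm through a *reduced* algorithm, which agrees with the original until a false selection occurs and is independent of the data points that could cause that selection. Related devices appear in [12], [13], and, for the Lasso path, in [9], [10]. With a fixed design there are no random columns to exclude. We therefore construct reduced problems that exclude one component of the *noise*, chosen so that this component decides whether a given variable produces a knot. There are two such problems, and playing them against each other yields the square root.

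Several other ideas are borrowed. Conditioning on all but one component of the noise is familiar from selective inference [14], and our exact formula is a relative of the Stein identity for the degrees of freedom of the Lasso [15]. The lower bound uses repeated folding, as in the construction of Ben-Tal and Nemirovski [16], which has served to prove smoothed lower bounds for the simplex method [17], [18]. A square-root law in the perturbation size, obtained by combining primal and dual margins, was established for that method by Bach and Huiberts [18].

*Notation.* We write $[p]=\{1,\dots,p\}$. The columns of $X$ are $x_1,\dots,x_p$, and **all of them have unit $\ell_2$-norm**. For $A\subseteq[p]$, $X_A$ is the corresponding submatrix, $X_A^\dagger$ its pseudoinverse, and $P_A$ the orthogonal projection onto its range. The spectral norm is $\|X\|$, and $\sigma_{\min}(X_A)=\min_{\|w\|_2=1}\|X_Aw\|_2$. The length of an interval $T$ is $|T|$, the standard normal density is $\varphi$, and $c,C$ are positive numerical constants.

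## II. The Lasso path and its reduced versions

### A. The path

A vector $\beta$ with residual $r=y-X\beta$ solves (1) if and only if

$$|x_j^Tr|\le\lambda\ \text{ for all } j,\qquad x_j^Tr=\lambda\,\mathrm{sign}(\beta_j)\ \text{ whenever }\beta_j\ne0. \tag{2}$$

All solutions have the same residual $r(\lambda)$, which is continuous in $\lambda$ (see Appendix D). Let

$$\mathcal E(\lambda)=\{j:|x_j^Tr(\lambda)|=\lambda\},\qquad s_j(\lambda)=\mathrm{sign}(x_j^Tr(\lambda)),\quad j\in\mathcal E(\lambda).$$

We measure conditioning by

$$\kappa_k=\max_{1\le|A|\le k}\frac1{\sigma_{\min}(X_A)},\qquad \kappa=\kappa_p.$$

The usual condition number of $X$ lies between $\kappa$ and $\sqrt p\,\kappa$.

Fix $k\in[p]$ with $\kappa_k<\infty$. A *pattern* is a pair $\pi=(A,s)$ with $|A|\le k$ and $s\in\{\pm1\}^A$. Put $a^\pi=(X_A^TX_A)^{-1}s$ and $v^\pi=X_Aa^\pi$, and define

$$\beta^\pi(\lambda)=X_A^\dagger y-\lambda a^\pi,\qquad r^\pi(\lambda)=y-X_A\beta^\pi(\lambda)=(I-P_A)y+\lambda v^\pi. \tag{3}$$

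We extend $\beta^\pi$ by zero outside $A$. The empty pattern has $\beta^\pi=0$ and $r^\pi=y$. Note that $X_A^Tr^\pi(\lambda)=\lambda s$. We call $\pi$ *valid at* $\lambda$ if

$$s_l\beta^\pi_l(\lambda)\ge0\ \ (l\in A),\qquad |x_l^Tr^\pi(\lambda)|<\lambda\ \ (l\notin A). \tag{4}$$

By (2), this holds exactly when $\pi=(\mathcal E(\lambda),s(\lambda))$, and $\beta^\pi(\lambda)$ is then the unique solution of (1). Each pattern is valid on an interval, and these intervals are disjoint. The intervals of the nonempty patterns partition

$$\Lambda_k=\{\lambda>0:1\le|\mathcal E(\lambda)|\le k\}.$$

By continuity, $\mathcal E(\lambda')\subseteq\mathcal E(\lambda)$ for $\lambda'$ close to $\lambda$. The solution is hence unique near every point of $\Lambda_k$.

**Definition 1 (Knots).** A point $\lambda\in\Lambda_k$ is a *knot* if $\beta$ is not affine on any neighborhood of $\lambda$. The number of such knots in an interval $T$ is $N_k(T)$. We write $N_k=N_k((0,\infty))$ and $N=N_p$.

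If $X$ has full column rank, $N$ counts all knots of the path. In general, $N_k$ bounds the number of homotopy steps taken before $|\mathcal E(\lambda)|$ first exceeds $k$.

### B. The reduced problems

For a pattern $\pi=(A,s)$ and $j\in A$, consider the event

$$W(\pi,j)=\{\text{for some }\lambda>0,\ \pi\text{ is valid at }\lambda\text{ and }\beta_j^\pi(\lambda)=0\}.$$

Knots correspond to these events (Lemma 1). There are exponentially many of them, and the validity of $\pi$ is statistically dependent on $\beta^\pi_j$. The following two problems remove this dependence.

**The forced Lasso** is obtained from (1) by replacing $|\beta_j|$ with $s_j\beta_j$. Let $\mathcal I(\pi,j)$ be the interval of those $\lambda>0$ at which all conditions in (4) hold, except possibly the sign condition for $j$. On this interval, $\beta^\pi$ solves the forced Lasso.

- **(F1)** For fixed $(j,s_j)$, the intervals $\mathcal I(\pi,j)$ are disjoint. Indeed, the residual of the forced Lasso is unique, by strict convexity in $X\beta$, and it determines $\pi$.
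- **(F2)** Replacing $y$ by $y+tx_j$ adds $t$ to $\beta_j^\pi$. By (3), it changes neither $r^\pi$ nor the other coefficients, so $\mathcal I(\pi,j)$ is unchanged.

**The deleted Lasso** is (1) with column $j$ removed. We use it only when $X$ has full column rank. Let $\pi'$ be $\pi$ without the index $j$, and let $\mathcal J(\pi,j)$ be the interval on which $\pi'$ is valid for the deleted Lasso. Define

$$h(\lambda)=s_jx_j^Tr^{\pi'}(\lambda)-\lambda,\qquad d_j=\|(I-P_{[p]\setminus\{j\}})x_j\|_2,\qquad u_j=\frac{(I-P_{[p]\setminus\{j\}})x_j}{d_j}.$$

- **(D1)** For fixed $(j,s_j)$, the intervals $\mathcal J(\pi,j)$ are disjoint, as they belong to different patterns of one Lasso problem.
- **(D2)** Replacing $y$ by $y+tu_j$ adds $s_jd_jt$ to $h$. It leaves $\mathcal J(\pi,j)$ unchanged, because $u_j$ is orthogonal to all remaining columns.

## III. Main results

Throughout, $X$ is deterministic and

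$$y=\mu+\sigma z,\qquad z\sim\mathcal N(0,I_n),\qquad S=\|\mu\|_2/\sigma.$$

The mean $\mu\in\mathbb R^n$ is arbitrary. In particular, it need not be a sparse combination of the columns. All probabilities and expectations refer to $z$ alone.

Our first result allows $p$ to exceed $n$.

**Theorem 1 (Sparse part of the path).** *Let $\kappa_k<\infty$ and let $T\subseteq(0,\infty)$ be a deterministic interval. Then*

$$\mathbb E[N_k(T)]=\frac1\sigma\,\mathbb E\Bigg[\int_{T\cap\Lambda_k}\ \sum_{j\in\mathcal E(\lambda)}|\beta_j'(\lambda)|\,s_j(\lambda)\,x_j^Tz\ d\lambda\Bigg]. \tag{5}$$

*Moreover,*

$$\mathbb E[N_k(T)]\le\kappa_k^2\,k\sqrt{6\log(ep)}\ \frac{|T|}{\sigma}, \tag{6}$$

$$\mathbb E[N_k]\le C\kappa_k\Big(k\sqrt{\log(ep/k)}+\sqrt k\,S\Big)\sqrt{\log(ep)\log(ek\kappa_k)}. \tag{7}$$

For designs of full column rank, we can either remove the logarithms or improve the dependence on $\kappa$.

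**Theorem 2 (Entire path).** *Let $X$ have full column rank and put $R=S+3\sqrt p$. Then*

$$p\le\mathbb E[N]\le4\|X\|\,\kappa^2\sqrt{p(p+S^2)}, \tag{8}$$

$$\mathbb E[N]\le p+1+2R\log\big(\sqrt p\,\kappa^2R\big)\sum_{j=1}^p\frac1{\sqrt{d_j}}. \tag{9}$$

Appendices A and B contain the proofs.

Inequality (8) confirms the empirical rule for *every* well-conditioned design. If the condition number is bounded and $S^2=O(p)$, then $\mathbb E[N]=\Theta(p)$. The bound (6) does not involve the signal at all. On the range $\lambda=O(\sigma\sqrt{\log(ep)})$, from which the regularization parameter is usually chosen, it gives $O(\kappa_k^2k\log(ep))$ knots however large $\mu$ is.

These bounds apply to every matrix with a restricted isometry property, including discrete ones. Take, for example, independent random signs divided by $\sqrt n$, with $n\ge Ck\log(ep/k)$. Then $\kappa_k\le\sqrt2$ with probability at least $1-2e^{-cn}$ [19, Thm. 5.65]. For each such realization and $S^2=O(n)$, (7) gives $\mathbb E[N_k]=O(\sqrt{kn}\log(ep))$.

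In (9), $d_j^{-2}$ is the variance inflation factor of variable $j$. Each variable thus contributes in proportion to the fourth root of this factor. Since $d_j\ge1/\kappa$, the sum is at most $p\sqrt\kappa$.

To discuss sharpness, let $N^\star(p,\bar S,\bar\kappa)$ be the supremum of $\mathbb E[N]$ over all designs with $p$ columns and $\kappa\le\bar\kappa$, and over all means with $S\le\bar S$. Inequality (7) with $k=p$ and inequality (9) give

$$N^\star(p,\bar S,\bar\kappa)\le C\,(p+\sqrt p\,\bar S)\sqrt{\bar\kappa}\ \min\{\sqrt{\bar\kappa},\sqrt p\}\ \log\big(ep\bar\kappa(1+\bar S)\big). \tag{10}$$

Our last result shows that neither the conditioning nor the signal strength can be left out.

**Theorem 3 (Long paths that survive noise).**

*(a) Let $\mu=0$. For every $p\ge6$ there is an invertible $p\times p$ design with $\mathbb E[N]\ge c\,2^{p/2}$. For every $\delta\in(0,1)$ there is $c_\delta>0$ such that, for all sufficiently large $p$, some invertible $p\times p$ design has $N\ge2^{c_\delta p}$ with probability at least $1-\delta$.*

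*(b) Let $\bar S\ge0$, $\bar\kappa\ge2$, and $K=\lceil\log_2((1+\bar S)\sqrt{\bar\kappa})\rceil$. If $\bar\kappa\ge4(100K)^7$ and $p\ge2K+4$, then*

$$N^\star(p,\bar S,\bar\kappa)\ge c\,K^{-9/2}\,(p+\sqrt p\,\bar S)\sqrt{\bar\kappa}. \tag{11}$$

The proof is in Appendix C.

For $\mu=0$ the direction of $y$ is uniform on the sphere, and $N$ depends on this direction only. Part (a) therefore gives one design whose path is exponentially long for nearly all responses. By comparison, the design in [6] has a longer path but is tailored to a single response.

The bounds (10) and (11) agree up to logarithmic factors in two regimes.

- For $p=2K+4$, both equal $(1+\bar S)\sqrt{\bar\kappa}$ up to powers of $K$. Hence no bound that is polynomial in $p$ can improve the exponent $1/2$ of $\bar\kappa$ or the exponent $1$ of $\bar S$.
- When $\bar\kappa$ is polylogarithmic in $p+\bar S$, both equal $p+\sqrt p\,\bar S$ up to logarithmic factors.

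When $p$ and $\bar\kappa$ are both large, a factor $\min\{\sqrt{\bar\kappa},\sqrt p\}$ remains between the bounds, and we do not close this gap. We also note that for $p>n$ the quantity $\kappa_k$ can be very large as $k$ approaches $n$. Theorem 1 then says little about the last part of the path.

## Appendix A: Proof of Theorem 1

Scaling $y$ and $\lambda$ by the same factor preserves the knots, so we take $\sigma=1$ here and in Appendix B. We use three lemmas, which are proved after the main argument.

The idea is to condition on the noise orthogonal to $x_j$. This fixes the intervals of the forced Lasso. The remaining component of the noise shifts the $j$th coefficient up or down without affecting anything else, so knots become crossings of a fixed curve with an independent Gaussian level.

By Lemma 1, $\mathbb E[N_k(T)]$ is the sum, over all pairs $(\pi,j)$ with $a_j^\pi\neq0$, of the probability that $W(\pi,j)$ occurs at a point of $T$. Fix such a pair and put

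$$g=s_jx_j^Tz,\qquad z_\perp=z-(x_j^Tz)x_j.$$

Then $g$ is standard normal and independent of $z_\perp$. By (F2), $\mathcal I(\pi,j)$ depends only on $z_\perp$, and

$$s_j\beta_j^\pi(\lambda)=g-f(\lambda),$$

where the affine function $f$ depends only on $z_\perp$ and has slope $s_ja_j^\pi$. Lemma 2 gives

$$\mathrm P[W(\pi,j)\text{ occurs in }T]=|a_j^\pi|\ \mathbb E\int_{T\cap\mathcal I(\pi,j)}\varphi(f(\lambda))\,d\lambda. \tag{12}$$

For every real $t$ we have $\varphi(t)=\mathbb E[g\,1\{g\ge t\}]$. Moreover, the two conditions $\lambda\in\mathcal I(\pi,j)$ and $g\ge f(\lambda)$ together say that $\pi$ is valid at $\lambda$. The right-hand side of (12) is therefore

$$\mathbb E\int_T|a_j^\pi|\,s_jx_j^Tz\ 1\{\pi\text{ is valid at }\lambda\}\,d\lambda.$$

Fubini's theorem applies because a nonempty pattern can be valid only for $\lambda\le\|y\|_2$. In the interior of the interval of validity, $\beta_j'=-a_j^\pi$. Summing over $(\pi,j)$ proves (5).

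For the two bounds, note that

$$\|a^\pi\|_2\le\kappa_k\|v^\pi\|_2,\qquad \|v^\pi\|_2^2=s^T(X_A^TX_A)^{-1}s\le\kappa_k^2|A|. \tag{13}$$

Write $v(\lambda)=v^\pi$ for the pattern valid at $\lambda$. The integrand in (5) is at most

$$\|X^Tz\|_\infty\|a^\pi\|_1\le\|X^Tz\|_\infty\sqrt k\,\kappa_k\|v(\lambda)\|_2\le\|X^Tz\|_\infty\,k\kappa_k^2. \tag{14}$$

Lemma 7, applied to single columns, gives $\mathbb E\|X^Tz\|_\infty^2\le6\log(ep)$. This proves (6).

For (7), we handle the dependence between $y$ and the selected index set as in [11], by taking a maximum over all index sets. Put

$$Y_k=\max_{|A|\le k}\|P_Ay\|_2.$$

By Lemma 7, $(\mathbb E Y_k^2)^{1/2}\le S+\sqrt{6k\log(ep/k)}$. The middle expression in (14) and Lemma 3 yield

$$\mathbb E[N_k]\le\sqrt k\,\kappa_k\Big(1+\sqrt{\tfrac12\log(\sqrt k\,\kappa_k)}\Big)\,\mathbb E\big[\|X^Tz\|_\infty Y_k\big].$$

The Cauchy–Schwarz inequality now gives (7). ∎

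**Lemma 1.** *Almost surely, the knots in $\Lambda_k$ are in one-to-one correspondence with the pairs $(\pi,j)$ for which $W(\pi,j)$ occurs. Each such pair has $a^\pi_j\ne0$. Its knot is the zero of $\beta^\pi_j$, and is an endpoint of the interval on which $\pi$ is valid.*

*Proof.* Each vector $X_A^\dagger y$ has a nondegenerate Gaussian distribution. Almost surely, the following therefore hold for all patterns:

1. No coordinate $\beta^\pi_j$, $j\in A$, vanishes identically.
2. No two such coordinates vanish at the same $\lambda$. Otherwise a nondegenerate two-dimensional Gaussian vector would lie on a fixed line.

Let $\pi$ be valid at $\lambda\in\Lambda_k$. If $\beta_j^\pi(\lambda)\neq0$ for all $j\in A$, then all inequalities in (4) are strict. Thus $\pi$ is valid near $\lambda$, and $\lambda$ is not a knot.

Otherwise, exactly one coordinate $j\in A$ vanishes at $\lambda$. It has nonzero slope, so it changes sign there and has no other zero. On one side of $\lambda$ the pattern remains valid and $\beta=\beta^\pi$. On the other side, $\beta^\pi$ violates (2) at the index $j$. Hence $\lambda$ is a knot. ∎

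**Lemma 2.** *Let $\mathcal I$ be a random interval and $f$ a random affine function with deterministic slope $b\ne0$. If $g$ is standard normal and independent of $(\mathcal I,f)$, then*

$$\mathrm P[f(\lambda)=g\text{ for some }\lambda\in\mathcal I]=|b|\ \mathbb E\int_{\mathcal I}\varphi(f(\lambda))\,d\lambda.$$

*Proof.* Given $(\mathcal I,f)$, the probability is $\int_{f(\mathcal I)}\varphi(t)\,dt$. Substitute $t=f(\lambda)$. ∎

**Lemma 3.** *For every $y$,*

$$\int_{\Lambda_k}\|v(\lambda)\|_2\,d\lambda\le Y_k\Big(1+\sqrt{\tfrac12\log(\sqrt k\,\kappa_k)}\Big).$$

*Proof.* On $\Lambda_k$ we have $\lambda\le\|X^Ty\|_\infty\le Y_k$, so we may assume $Y_k>0$. Let $\lambda_0=Y_k/(\sqrt k\,\kappa_k)$. By (13), the range $\lambda\le\lambda_0$ contributes at most $Y_k$.

Where $\pi$ is valid, (3) gives

$$\|r(\lambda)\|_2^2=\|y\|_2^2-\|P_Ay\|_2^2+\lambda^2\|v^\pi\|_2^2.$$

The function $\|r(\lambda)\|_2^2$ is nondecreasing and bounded by $\|y\|_2^2$ (Lemma 6). On $\Lambda_k$ it is at least $\|y\|_2^2-Y_k^2$. Adding its increments over the intervals of validity shows that

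$$\int_{\Lambda_k}2\lambda\|v(\lambda)\|_2^2\,d\lambda\le Y_k^2.$$

By Cauchy–Schwarz, the range $\lambda_0<\lambda\le Y_k$ contributes at most $(Y_k^2/2)^{1/2}(\log(Y_k/\lambda_0))^{1/2}$. ∎

## Appendix B: Proof of Theorem 2

Put $Y=Y_p=\|P_{[p]}y\|_2$, so that $\mathbb EY^2\le p+S^2$.

*Proof of (8).* The support of $\beta(\lambda)$ is empty for large $\lambda$. Almost surely it equals $[p]$ for small $\lambda$, where the pattern $([p],\mathrm{sign}(X^\dagger y))$ is valid. By the proof of Lemma 1, it changes only at knots, and by at most one index at each. Hence $N\ge p$.

Now let $\pi=(A,s)$ be valid at $\lambda$. Since $(I-P_A)r(\lambda)=(I-P_A)y$ and $\|r(\lambda)\|_2\le\|y\|_2$, we have $\|P_Ar(\lambda)\|_2\le Y$. Therefore

$$|A|\lambda^2=\|X_A^Tr(\lambda)\|_2^2\le\|X\|^2Y^2.$$

By (13) and Hölder's inequality, the integrand in (5) is at most

$$\kappa^2|A|^{1/2}\|X_A^Tz\|_2\le\kappa^2|A|^{3/4}\|X^Tz\|_4.$$

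Furthermore,

$$\int_0^\infty\min\{p,\|X\|^2Y^2/\lambda^2\}^{3/4}\,d\lambda=3p^{1/4}\|X\|Y.$$

As $\mathbb E\|X^Tz\|_4^4=3p$, we obtain

$$\mathbb E[N]\le3p^{1/4}\|X\|\kappa^2\,(p+S^2)^{1/2}(3p)^{1/4}.$$

This implies (8), because $3^{5/4}<4$.

*Proof of (9).* For a pair $(\pi,j)$, let $D$ be the distance from $x_j$ to the span of the other columns in $A$. The forced Lasso will bound the probability of $W(\pi,j)$ by a multiple of $1/D$, and the deleted Lasso by a multiple of $D/d_j$. The smaller of these two numbers never exceeds $d_j^{-1/2}$.

We first relate the two reduced problems. Write $(I-P_{A\setminus\{j\}})x_j=Du$ with $\|u\|_2=1$. The vector $r^{\pi'}-r^\pi=X(\beta^\pi-\beta^{\pi'})$ is orthogonal to $x_l$ for all $l\in A\setminus\{j\}$. Applying $I-P_{A\setminus\{j\}}$ shows that it equals $\beta_j^\pi Du$. Taking the inner product with $s_jx_j$ gives

$$h(\lambda)=s_jD^2\beta_j^\pi(\lambda). \tag{15}$$

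Suppose that $W(\pi,j)$ occurs at $\lambda$. Then $r^{\pi'}(\lambda)=r^\pi(\lambda)$ and $\beta^{\pi'}(\lambda)=\beta^\pi(\lambda)$, so

$$\lambda\in\mathcal J(\pi,j)\quad\text{and}\quad h(\lambda)=0. \tag{16}$$

Also, $u^Ty=u^TX_AX_A^\dagger y=D[X_A^\dagger y]_j$. Hence $\beta^\pi_j(\lambda)=0$ implies

$$\lambda D|a_j^\pi|=|u^Ty|\le Y. \tag{17}$$

Set $\lambda_0=1/(\sqrt p\,\kappa^2)$. We divide the knots into three groups.

*Knots on the event $Y>R$.* By Lemma 7, this event has probability at most $e^{-2p}$. By Lemma 1, each pattern accounts for at most two knots, so $N\le2\cdot3^p$. The contribution to $\mathbb E[N]$ is at most $2\cdot3^pe^{-2p}\le1$.

*Knots in $(0,\lambda_0]$.* By (13), $|a_j^\pi|\le1/\lambda_0$. By (12) and (F1), each of the $2p$ choices of $(j,s_j)$ contributes at most $1/\sqrt{2\pi}$. The total is at most $p$.

*Knots above $\lambda_0$ on the event $Y\le R$.* All knots satisfy $\lambda\le Y$. By (17), a knot in this group that belongs to $(\pi,j)$ lies in the deterministic interval

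$$T(\pi,j)=\{\lambda\in(\lambda_0,R]:\ \lambda D|a_j^\pi|\le R\}.$$

Let $Q(\pi,j)$ be the probability that $W(\pi,j)$ occurs in $T(\pi,j)$. From (12),

$$Q(\pi,j)\le\frac{R}{\sqrt{2\pi}}\cdot\frac1D\ \mathbb E\int_{\mathcal I(\pi,j)\cap(\lambda_0,R]}\frac{d\lambda}\lambda. \tag{18}$$

For a second bound, put $g=-s_ju_j^Tz$. By (D2), $h(\lambda)/d_j=f(\lambda)-g$, where $f$ and $\mathcal J(\pi,j)$ depend only on the noise orthogonal to $u_j$. By (15), the slope of $f$ has absolute value $D^2|a_j^\pi|/d_j$. Lemma 2 and (16) give

$$Q(\pi,j)\le\frac{R}{\sqrt{2\pi}}\cdot\frac D{d_j}\ \mathbb E\int_{\mathcal J(\pi,j)\cap(\lambda_0,R]}\frac{d\lambda}\lambda. \tag{19}$$

Fix $(j,s_j)$. Use (18) for the patterns with $D\ge\sqrt{d_j}$ and (19) for the others. By (F1) and (D1), each of the two resulting sums is at most

$$\frac{R\log(R/\lambda_0)}{\sqrt{2\pi d_j}}.$$

Summing over both signs and all $j$, and using $4/\sqrt{2\pi}<2$, gives the last term in (9). ∎

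## Appendix C: Proof of Theorem 3

The designs are block diagonal. Within a block, the Lasso approximately iterates the folding map $\omega\mapsto|2\omega-1|$ on an input that moves with $\lambda$. Each fold nearly doubles the number of oscillations. We first define a block and deduce the theorem from two lemmas, which are proved afterwards.

Fix an integer $m\ge1$ and a real number $H\in[1,2^m]$. Put

$$\theta=\frac1{100m},\qquad \eta=\theta^4,\qquad q=H^{-1/m}\in[\tfrac12,1],\qquad \varepsilon=\theta^6(4q^2)^{-m}=\theta^6H^24^{-m}.$$

Consider vectors $\gamma=(t,b,\gamma_1^+,\gamma_1^-,\dots,\gamma_m^+,\gamma_m^-)\in\mathbb R^{2m+2}$. Write $\zeta_0=t$ and, for $i\in[m]$,

$$\zeta_i=\gamma_i^++\gamma_i^-,\qquad \Delta_i=\gamma_i^+-\gamma_i^-,\qquad \ell_i=\theta\big(\Delta_i-(1-\theta)(2q\zeta_{i-1}-q^ib)\big).$$

Define a square matrix $M$ and a nonnegative vector $w$ by

$$M\gamma=(\theta^3t,\ \theta^3b,\ \ell_1,\dots,\ell_m,\ \varepsilon\zeta_1,\dots,\varepsilon\zeta_m),\qquad w^T\gamma=\frac t\theta+\sum_{i=1}^m(4q)^{-i}\zeta_i.$$

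The block is the following square matrix of order $2m+4$, in which $\mathbf 1$ is the all-ones vector:

$$X_{m,H}=\begin{pmatrix}\eta&\eta&\eta(\mathbf 1-w)^T\\ \sqrt{1-\eta^2}&-\sqrt{1-\eta^2}&o^T\\ 0&0&M\end{pmatrix}.$$

The columns of $M$ have norm at most $1/2$, and the entries of $\eta(\mathbf 1-w)$ are at most $\theta^3$ in absolute value. We can therefore choose $o$, with entries in $[0,1]$, so that all columns have unit norm. The first two columns serve to turn the uniform penalty into the weighted penalty $w^T\gamma$. We call their coefficients $\alpha^+$ and $\alpha^-$.

Write the response as $y=(y_1,y_2,y_3,y_4,\xi_1,\dots,\xi_m,\xi_1',\dots,\xi_m')$. Let $\mathcal B$ be the box defined by

$$|y_1-1|,\ |y_3-1|,\ |y_4-1|\le\tfrac1{100},\qquad |y_2|,\ |\xi_i|,\ |\xi_i'|\le\frac{3m}H=3mq^m.$$

Lemmas 4 and 5 show that

$$\frac1{\sigma_{\min}(X_{m,H})}\le\frac{(100m)^7\,4^m}{H^2},\qquad N\ge2^{m-2}\ \text{ for all }y\in\mathcal B. \tag{20}$$

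Give the block the mean that equals $(H-1)\sigma$ in coordinates $1,3,4$ and is zero elsewhere. Then $y/(H\sigma)\in\mathcal B$ whenever $z_1,z_3,z_4\in[0.99,1.01]$ and the other $2m+1$ coordinates of $z$ are at most $3m$ in absolute value. By Chebyshev's inequality, the latter event has probability at least $2/3$. Hence

$$\mathrm P[N\ge2^{m-2}]\ge c_\star \tag{21}$$

for a numerical constant $c_\star>0$.

Now take $B$ diagonal copies of the block, and append an identity block with zero mean to reach order $p$. The Lasso separates over the blocks, and their responses are independent. A knot of a block is a knot of the whole path. Almost surely no two blocks share a knot, since two coordinates of the valid pattern would then vanish together. Thus

$$\mathbb E[N]\ge c_\star B\,2^{m-2},\qquad \mathrm P[N\ge2^{m-2}]\ge1-(1-c_\star)^B. \tag{22}$$

*Part (a).* Take $H=1$, so that $\mu=0$, and $m=\lfloor p/(2B)\rfloor-2$. The first claim follows with $B=1$. The second follows with $B=\lceil\log(1/\delta)/c_\star\rceil$.

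*Part (b).* Take

$$B=\Big\lfloor\frac p{2K+4}\Big\rfloor\ge\frac p{12K},\qquad H=1+\frac{\bar S}{\sqrt{3B}},\qquad \kappa'=\frac{\bar\kappa}{(100K)^7}\ge4,\qquad m=\big\lfloor\log_2(H\sqrt{\kappa'})\big\rfloor.$$

Then $1\le m\le K$, so the blocks fit, and $2^m\ge H\sqrt{\kappa'}/2\ge H$. The mean has $S=\sqrt{3B}(H-1)=\bar S$, and (20) gives $\kappa\le\bar\kappa$. Finally, $BH\ge(p+\sqrt p\,\bar S)/(12K)$, so (22) yields (11). ∎

**Lemma 4.** *We have $\sigma_{\min}(X_{m,H})\ge\theta\varepsilon$.*

*Proof.* Suppose that $\beta=(\alpha^+,\alpha^-,\gamma)$ satisfies $\|X_{m,H}\beta\|_2\le1$, and recall that $\varepsilon\le\theta^6$. The rows of $M$ give

$$|t|,|b|\le\theta^{-3},\qquad |\zeta_i|\le1/\varepsilon,\qquad |\Delta_i|\le\theta^{-1}+2/\varepsilon+\theta^{-3}\le3/\varepsilon.$$

Since $|\gamma_i^+|+|\gamma_i^-|=\max\{|\zeta_i|,|\Delta_i|\}$, it follows that $\|\gamma\|_1\le4m/\varepsilon$. The first two rows then give

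$$|\alpha^++\alpha^-|\le2\theta^{-4}+\|\gamma\|_1\le\frac{5m}\varepsilon,\qquad |\alpha^+-\alpha^-|\le\frac{1+\|\gamma\|_1}{\sqrt{1-\eta^2}}\le\frac{5m}\varepsilon.$$

Hence $\|\beta\|_2\le\|\beta\|_1\le9m/\varepsilon\le1/(\theta\varepsilon)$. ∎

**Lemma 5.** *For every $y\in\mathcal B$, the Lasso path of $(X_{m,H},y)$ has at least $2^{m-2}$ knots.*

*Proof.* We work in the window $\lambda=\eta\chi$ with $\chi\in[1/4,3/4]$, and put $c_i=\lambda(4q)^{-i}$. Steps 1 to 3 identify the solution in this window. Step 4 counts its oscillations.

*Step 1: an auxiliary problem.* Define convex, continuously differentiable functions $\psi_i$ on $[0,\infty)$ by $\psi_i(0)=0$ and

$$\psi_i'(\zeta)=\varepsilon\big(\varepsilon\min\{\zeta,\,2q^i\theta^{-3}\}-\xi_i'\big).$$

As $4q^2\ge1$, we have $\varepsilon q^i\le\theta^6(4q)^{-i}$. Consequently,

$$|\psi_i'|\le\varepsilon q^i(2\varepsilon\theta^{-3}+3m)\le4m\theta^6(4q)^{-i}\le\theta c_i/2. \tag{23}$$

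Let $\gamma$ minimize

$$F(\gamma)=\tfrac12(\theta^3t-y_3)^2+\tfrac12(\theta^3b-y_4)^2+\frac{\lambda t}\theta+\sum_{i=1}^m\Big(\tfrac12(\ell_i-\xi_i)^2+\psi_i(\zeta_i)+c_i\zeta_i\Big)$$

over $t,b\in\mathbb R$ and $\gamma_i^\pm\ge0$. A minimizer exists, because $F$ is coercive on this set by (23).

Put $\rho_i=\theta(\ell_i-\xi_i)$ and $\rho_{m+1}=0$. Then

$$\frac{\partial F}{\partial\gamma_i^\pm}=\tau_i\pm\rho_i,\qquad \tau_i=c_i+\psi_i'(\zeta_i)-2(1-\theta)q\rho_{i+1}.$$

Both derivatives are nonnegative at the minimizer, so $|\rho_i|\le\tau_i$. If $|\rho_{i+1}|\le2c_{i+1}$, the last term of $\tau_i$ is at most $(1-\theta)c_i$ in absolute value. Backward induction and (23) therefore give

$$0<\tau_i\le2c_i,\qquad |\rho_i|\le2c_i,\qquad i\in[m]. \tag{24}$$

Since $\tau_i>0$, at least one of the two derivatives is positive, and the corresponding variable is zero. Thus

$$\zeta_i=|\Delta_i|. \tag{25}$$

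*Step 2: the folding recursion.* The conditions $\partial F/\partial t=\partial F/\partial b=0$ read

$$\theta^3(\theta^3t-y_3+\chi)=2(1-\theta)q\rho_1,\qquad \theta^3(\theta^3b-y_4)=-(1-\theta)\sum_{i=1}^mq^i\rho_i.$$

By (24), both right-hand sides are at most $\lambda\le\theta^4$ in absolute value. Hence

$$|\theta^3t-(1-\chi)|\le0.02,\qquad |\theta^3b-1|\le0.02. \tag{26}$$

In particular, $0<t<b$. Define $\omega_i=\zeta_i/(q^ib)$ for $0\le i\le m$. By (25) and the definition of $\ell_i$,

$$\omega_i=\Big|\frac{\Delta_i}{q^ib}\Big|,\qquad \frac{\Delta_i}{q^ib}=(1-\theta)(2\omega_{i-1}-1)+\nu_i,\qquad \nu_i=\frac{\ell_i}{\theta q^ib}. \tag{27}$$

Using $(4q)^{-1}\le q$, we find

$$|\ell_i|\le|\xi_i|+|\rho_i|/\theta\le3mq^m+2\theta^3(4q)^{-i}\le4mq^i.$$

Thus $|\nu_i|\le4m\theta^2/0.98\le\theta$. Since $\omega_0\in[0,1]$, (27) shows inductively that $\omega_i\in[0,1]$ for all $i$.

*Step 3: return to the Lasso.* We now know that $\zeta_i\le q^ib<2q^i\theta^{-3}$, so the truncation in $\psi_i'$ is inactive. Let $\tilde y$ consist of the last $2m+2$ coordinates of $y$. The gradient of $F$ at $\gamma$ is then

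$$G=M^T(M\gamma-\tilde y)+\lambda w.$$

All entries of $\gamma$ are nonnegative, and $G_l=0$ whenever $\gamma_l>0$. By (24) and $4c_i\le2\lambda$, all entries of $G$ lie in $[0,2\lambda]$.

Define $\alpha^\pm$ by

$$\eta(\alpha^++\alpha^-)=y_1-\chi-\eta(\mathbf 1-w)^T\gamma,\qquad \sqrt{1-\eta^2}\,(\alpha^+-\alpha^-)=y_2-o^T\gamma.$$

We have $\eta\|\gamma\|_1\le\eta(m+2)b\le4m\theta=0.04$. It follows that $\eta(\alpha^++\alpha^-)\ge0.2$ and $\eta|\alpha^+-\alpha^-|\le0.05$, so $\alpha^\pm>0$.

The residual of $\beta=(\alpha^+,\alpha^-,\gamma)$ is $(\chi,0,\tilde y-M\gamma)$. Its inner product with each of the first two columns is $\eta\chi=\lambda$. Its inner products with the other columns form the vector

$$\lambda(\mathbf 1-w)+M^T(\tilde y-M\gamma)=\lambda\mathbf 1-G.$$

Hence (2) holds. By Lemma 4, $\beta$ is the unique Lasso solution. In particular, all quantities in (27) are continuous in $\lambda$.

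*Step 4: counting.* We construct partitions of the window, the $i$th of which has at most $2^i$ intervals. Let $V_i$ be the sum of the absolute increments of $\omega_i$ over the intervals of the $i$th partition. Note that $V_i\le2^i$. For the trivial partition, (26) gives

$$V_0\ge\frac{0.73}{1.02}-\frac{0.27}{0.98}>0.43.$$

By (27), the absolute increments of $\Delta_i/(q^ib)$ over the $(i-1)$st partition sum to at least $2(1-\theta)V_{i-1}-2^i\theta$. Whenever this function has opposite signs at the ends of an interval, split that interval at one of its zeros. This defines the $i$th partition, and the absolute increments of $\omega_i$ over it have the same sum. Therefore

$$2^{-i}V_i\ge(1-\theta)2^{-(i-1)}V_{i-1}-\theta\ge2^{-(i-1)}V_{i-1}-2\theta.$$

We conclude that $V_m\ge(0.43-2m\theta)2^m\ge0.4\cdot2^m$.

Between consecutive knots, $\omega_m$ is a ratio of affine functions with positive denominator, and is thus monotone. As it takes values in $[0,1]$, its variation on each such piece is at most one. The window consequently contains at least $0.4\cdot2^m-1$ knots. There is one more knot at $\lambda=\|X_{m,H}^Ty\|_\infty$, which lies outside the window because $\beta\ne0$ throughout the window. Hence $N\ge0.4\cdot2^m\ge2^{m-2}$. ∎

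## Appendix D: Supplementary notes

We collect the standard facts used above.

**Lemma 6** (see [20]). *Condition (2) characterizes the solutions of (1), and all solutions have the same residual $r(\lambda)$. This residual is continuous in $\lambda$, its norm is nondecreasing, and it equals $y$ for $\lambda\ge\|X^Ty\|_\infty$.*

For continuity, note that by (2), $r(\lambda)/\lambda$ is the Euclidean projection of $y/\lambda$ onto $\{v:\|X^Tv\|_\infty\le1\}$. For monotonicity, compare the objective values of the solutions at two parameters. Adding the two inequalities shows that $\|\beta(\lambda)\|_1$ is nonincreasing. The inequality at the smaller parameter then gives the claim.

**Lemma 7.** *Let $z\sim\mathcal N(0,I_n)$ and $k\in[p]$. Then*

$$\mathbb E\max_{|A|\le k}\|P_Az\|_2^2\le6k\log(ep/k),\qquad \mathrm P\big[\|P_{[p]}z\|_2>3\sqrt p\big]\le e^{-2p}.$$

*Proof.* It suffices to take the maximum over $|A|=k$. For each such set, $\mathbb E\exp(\|P_Az\|_2^2/4)\le2^{k/2}$. Jensen's inequality bounds the expected maximum by $4\log\big(\binom pk2^{k/2}\big)\le6k\log(ep/k)$.

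For the second claim, every $1$-Lipschitz function $f$ satisfies $\mathrm P[f(z)>\mathbb Ef(z)+t]\le e^{-t^2/2}$ [19, Prop. 5.34]. Apply this to $f(z)=\|P_{[p]}z\|_2$, whose mean is at most $\sqrt p$, with $t=2\sqrt p$. ∎
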